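# Exponential Quantum Speedup for the Intrinsic Geometry of Non-Chaotic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a quantum computer estimate the local dimension and curvature of a classical point cloud exponentially faster than any classical computer? We prove that it can when the $N$ points are stored in time order and observe a non-chaotic system. We assume that the unknown dynamics is an isometry, that the first $N^{1-\gamma}$ states cover phase space at resolution $N^{-\gamma}$ for a fixed $\gamma>0$, and that the unknown observation map is Lipschitz and satisfies an observability inequality. The points may carry centered, bounded, i.i.d. noise much larger than the scale being resolved. With coherent queries to the coordinates, our algorithm returns the dimension and scalar curvature at any regular point away from the ends of the record. Its time is polynomial in $\log N$, the ambient dimension, the noise level, the regularity constant and the inverse accuracy, with an exponent depending on $\gamma$. For $\gamma<1/6$, classical algorithms need $\tilde\Omega(N^{(1-3\gamma)/2})$ queries, even without noise. Quantum algorithms need as many once the points are shuffled. Under the Phi-hiding assumption, a superpolynomial separation for the dimension also holds for records given by explicit circuits.

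## I. Introduction

The intrinsic dimension of a dataset counts its local degrees of freedom, and the scalar curvature measures how far its geometry is from flat. Both can be estimated from the points near a given point [1, 2]. When the underlying manifold is large, such neighbors are rare, and finding them dominates the cost.

Nghiem, Do, Wei and Phan [3] proposed these two estimation problems as candidates for an exponential quantum speedup, partly because topological data analysis faces complexity barriers [4]. Their polylogarithmic bound charges only the depth of circuits that encode all the data, treats several gap parameters as constants, and is compared with one classical method. Other quantum algorithms for diffusion maps [5, 6] and recurrence plots [7] address related tasks. To our knowledge, no exponential separation has been proved for the dimension or curvature of a classical point cloud.

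There is an obstacle to proving one. A problem that is invariant under reordering its input list admits only a polynomial speedup in queries [8]. An exponential speedup must therefore use the order of the points. Many datasets have a natural order, namely time, and measured trajectories are a long-standing application of dimension estimation [9].

In this work we show that time order suffices when the dynamics is stable, the record is long, and the observation reflects the state. The algorithm is told nothing about the phase space, its dimension, the dynamics, or the law of the noise. It takes Fourier samples from the Gaussian kernel matrix and converts them into a short list of time shifts. This one list supplies denoised neighbors of every point away from the ends of the record. The step does not assume that the data lie on a manifold, so within our setting it also answers the question in [3] about data beyond the manifold hypothesis.

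Section II isolates the classical part of the task. Section III gives the model, the algorithm and the main theorems. Section IV states the lower bounds and relates the method to period finding. All proofs are in the appendices.

## II. Classical Algorithm

Let $M\subset\mathbb R^m$ be compact and $L\ge1$. We call $y\in M$ an *$L$-smooth point of dimension $d\ge1$* if, inside the ball $B(y,1/L)$, the set $M$ coincides with a graph $\{y+u+f(u)\}$. Here $u$ ranges over the ball of radius $1/L$ in a $d$-dimensional subspace $H$, and $f$ is a $C^3$ map into $H^\perp$ with

$$f(0)=0,\qquad Df(0)=0,\qquad \|D^2f\|,\ \|D^3f\|\le L .$$

Let $\mathrm{II}_{ab}$ be the components of $D^2f(0)$ in an orthonormal basis of $H$. The Gauss equation gives the scalar curvature

$$S(y)=\sum_{a,b}\left(\mathrm{II}_{aa}\cdot \mathrm{II}_{bb}-|\mathrm{II}_{ab}|^2\right).\tag{II.1}$$

Given accurate neighbors of $y$, one finds $H$ by a greedy choice of directions and $\mathrm{II}$ by second differences. This is a simple form of local polynomial fitting [2].

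**Lemma II.1.** *Let $y$ be $L$-smooth of dimension $d\le d_0$, and let $0<\epsilon\le1$. Put $r=c\epsilon/L^3$ and $\eta=r^3$, with $c=c(d_0)$ small. Suppose we are given $\hat y$ with $|\hat y-y|\le\eta$ and a finite set $Q$ such that*

- *every point of $Q$ is within $\eta$ of $M$;*
- *every point of $M\cap B(y,1/L)$ is within $2\eta$ of $Q$.*

*Then $O_{d_0}(m|Q|)$ operations suffice to find $d$ exactly and $S(y)$ to within $\epsilon$.*

The proof is in Appendix A. The remaining difficulty is to produce $\hat y$ and $Q$ without reading the dataset.

## III. Quantum Algorithm

The input is a *record* $x_0,\dots,x_{N-1}\in\mathbb R^m$, with $N$ a power of two. A query returns the coordinates of $x_j$, and a quantum algorithm may query in superposition over $j$. We count arithmetic on coordinates at unit cost; $O(\log(Nm))$ bits after the binary point suffice.

The algorithm knows a fixed $\gamma\in(0,1/2)$ and numbers $L,\nu\ge1$. Put $\delta=N^{-\gamma}$ and $T=\lfloor N^{1-\gamma}\rfloor$. Our assumptions are the following.

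1. **(A1) Stability.** There are a compact geodesic metric space $Z$, an isometry $\Phi$ of $Z$, and an $L$-Lipschitz map $F:Z\to\mathbb R^m$ with
$$x_j=y_j+\xi_j,\qquad y_j=F(z_j),\qquad z_j=\Phi^j(z_0).$$
We write $M=F(Z)$ and $D(t)=\operatorname{dist}(z_j,z_{j+t})$, which does not depend on $j\in\mathbb Z$.
2. **(A2) Coverage.** Every point of $Z$ is within $\delta$ of one of $z_1,\dots,z_T$.
3. **(A3) Observability.** For $1\le t\le N/2$,
$$\min\{1,D(t)^2\}\le \frac{L^2}{N-t}\sum_{j=0}^{N-t-1}\min\{1,|y_{j+t}-y_j|^2\}.$$
4. **(A4) Noise.** The $\xi_j$ are i.i.d. with mean zero and $|\xi_j|\le\nu$.

An index $i$ is *interior* if $N^{1-\gamma/4}\le i\le N-N^{1-\gamma/4}$. It is *regular* if $y_i$ is an $L$-smooth point of $M$ and

$$M\cap B(y_i,1/L)\subset F(B_Z(z_i,L)).$$

Quasi-periodic signals satisfy (A1), with $Z$ a flat torus. Assumption (A3) says that two trajectories which look alike on average have nearby states. It does not require $F$ to be injective. Gaussian noise is covered by conditioning on a bound $\nu$ that holds for all $j$ with probability $1-1/N$.

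Assumptions (A1) and (A3) also hold for any uniformly stable motion on the data manifold itself. Let $M$ be a compact connected submanifold of reach at least $1/L_0$, where $L_0\ge1$. Suppose all iterates $\Phi^t$, $t\in\mathbb Z$, are $L_0$-Lipschitz for the geodesic distance $d_M$. The length metric induced by $\sup_t d_M(\Phi^t\cdot,\Phi^t\cdot)$ is invariant and lies between $d_M$ and $L_0d_M$. Take $Z=M$ with this metric. Since $d_M(y,y')\le2|y-y'|$ when $|y-y'|\le1/(2L_0)$ [10, Prop. 6.3], (A3) holds with $L=2L_0$.

The algorithm has five steps, and only the first is quantum.

**Step 1: Fourier-sample the kernel matrix (Appendix C).** Put $\sigma=5\nu$. Draw $\omega\sim\mathcal N(0,\sigma^{-2}I_m)$ and use two queries to prepare

$$\frac1{\sqrt N}\sum_j e^{\mathrm i\omega\cdot x_j}|j\rangle .$$

Averaged over $\omega$, this state is $K/N$, where $K_{jl}=\exp(-|x_j-x_l|^2/2\sigma^2)$ is the Gaussian kernel matrix, as with random Fourier features [11]. Measure in the Fourier basis to obtain $\theta\in\{0,1/N,\dots,1-1/N\}$. Repeat $s$ times.

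**Step 2: Build lattices of recurrences (Appendix D).** If the system nearly returns after time $t$, then $t\theta$ is nearly an integer for the informative samples. Noise makes other samples uninformative. We impose the constraints one at a time and keep only the sublattice of short vectors. We branch whenever a sample shrinks that lattice sharply. One branch uses exactly the informative samples.

**Step 3: List neighbor shifts (Appendix E).** A coarse grid in each lattice gives a set $\mathcal S$ of integers.

**Step 4: List denoising shifts (Appendix E).** A very short lattice vector gives a set $U$ of near-exact return times. Define

$$\hat y_j=\frac1{|U|}\sum_{u\in U}x_{j+u}.$$

**Step 5: Read off the geometry.** Apply Lemma II.1 to $\hat y_i$ and $Q=\{\hat y_{i+t}:t\in\mathcal S\}$.

Steps 1–4 use no manifold assumption.

**Theorem III.1 (Local reconstruction).** *Assume (A1)–(A4). Let $R\ge1$, $0<\eta\le1$ and $W=\max\{L,\nu,R,1/\eta,\log N\}$. Suppose $N\ge W^{C_0}$, where $C_0$ depends only on $\gamma$. Using $O_\gamma(L^8\nu^4\eta^{-4}\log N)$ coherent queries and time $mW^{O(1/\gamma)}$, the algorithm outputs sets of integers $\mathcal S\ni0$ and $U$ of size $W^{O(1/\gamma)}$. With probability at least $0.9$ over the noise and the measurements, the following hold for all interior $i$ simultaneously.*

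*(a) $|\hat y_{i+t}-y_{i+t}|\le\eta$ for every $t\in\mathcal S$.*

*(b) Every point of $F(B_Z(z_i,R))$ is within $\eta$ of $y_{i+t}$ for some $t\in\mathcal S$.*

Our main result follows.

**Theorem III.2 (Dimension and curvature).** *Assume (A1)–(A4). Let $0<\epsilon\le1$ and $W=\max\{L,\nu,1/\epsilon,\log N\}$, and suppose $N\ge W^{C}$ for a constant $C=C(\gamma)$. For any regular interior index $i$, the algorithm returns the dimension of $M$ at $y_i$ exactly and $S(y_i)$ to within $\epsilon$, with probability at least $0.9$. Its total time, including all queries, is*

$$m\,W^{O(1/\gamma)} .$$

*It makes $O_\gamma\big((L\nu/\epsilon)^{O(1)}\log N\big)$ queries in superposition. One run of the quantum step serves all such $i$.*

## IV. Discussion

**Classical complexity.** No classical algorithm comes close to Theorem III.2, even if it knows the assumptions and may query pairwise distances as well as points.

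**Theorem IV.1.** *Fix $0<\gamma<1/6$. There is an absolute constant $L$ with the following property. Consider noiseless records with $m=O(\log N)$ that satisfy (A1)–(A4) and are regular at $i=N/2$. Any randomized algorithm that finds the dimension at $y_i$ with probability $2/3$ on all such records makes*

$$\Omega\big(N^{(1-3\gamma)/2}/\sqrt{\log N}\big)$$

*queries. The same bound holds for estimating $S(y_i)$ to within $1/2$, even if the dimension is promised to be two.*

**Quantum advantage.** The quantum algorithm solves these instances in time $\mathrm{polylog}\,N$. The separation is thus exponential and unconditional, and both algorithms query the same classical data. The advantage disappears with the order of the points.

**Theorem IV.2.** *Take the two-dimensional records of Theorem IV.1, and let all points other than $x_i$ be stored in an arbitrary order. Then a quantum algorithm needs $\Omega(N^{(1-3\gamma)/2})$ queries to estimate $S(y_i)$ to within $1/2$ with probability $2/3$. This holds even if each point carries its time stamp.*

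In particular, the polylogarithmic bound of [3] cannot hold as a query bound for arbitrary point clouds.

**Explicit inputs.** For a stored record, coherent queries require a quantum-accessible memory. None is needed if a circuit computes $j\mapsto x_j$. We use the Phi-hiding assumption [12] in the following form. For some constant $0<\alpha<1/4$, there are two distributions of pairs $(\mathfrak n,\mathfrak p)$, with $\mathfrak n$ an RSA modulus and $\mathfrak p=\Theta(\mathfrak n^\alpha)$ a prime, that no classical polynomial-time algorithm distinguishes. In the first, $\mathfrak p$ divides Euler's totient $\phi(\mathfrak n)$, and in the second it does not.

**Theorem IV.3.** *Assume this, and put $\gamma=\alpha/3$. Consider noiseless records given by circuits of size $\mathrm{polylog}\,N$ that satisfy (A1)–(A4) with constant $L$ and are regular at $N/2$. Their dimension at that point can be found in quantum polynomial time, but not in classical randomized polynomial time.*

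**Relation to period finding.** Step 1 descends from Shor's algorithm [13] and its extensions to irrational periods and real lattices [14, 15]. Those algorithms start from a function with an exact hidden period or period lattice. Our record need not have one, and every entry is noisy. Georgeot [16] applied period finding to recurrence times of explicit maps that can be iterated quickly. Freedman [17] studied the detection of recurrence in unitary dynamics.

Step 2 uses simultaneous Diophantine approximation of Fourier samples, following Seifert [18] and Regev [19]. Ragavan and Vaikuntanathan [20] showed that Regev's algorithm can tolerate corrupted samples. Adding constraints one at a time while discarding long basis vectors is the gradual sublattice reduction of [21, 22]. Averaging over almost periods to remove noise appears in [23]. Our new ingredients are the reduction from metric assumptions to a bounded set of recurrences (Lemma B.1), and the counting argument that bounds both the lattice rank and the amount of branching (Lemma D.1).

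**Limitations.** Chaotic dynamics is not covered. The algorithm needs coordinates, not only distances, and the exponent of its running time grows as $1/\gamma$. The hard instances have volume $\Theta(N^{1-3\gamma})$, and we claim no advantage for manifolds of small volume.

## V. Conclusion

For long, observable records of stable dynamics, local dimension and scalar curvature admit a provable exponential quantum speedup. The algorithm tolerates noise far above the scale it resolves. It needs smoothness only near the point of interest, so the rest of the data may be singular or have other dimensions. The resource is random access by time, as Theorem IV.2 shows. It remains open whether a similar algorithm exists when nearby trajectories separate polynomially fast.

## Appendix A: Dimension and curvature from a net

We prove Lemma II.1. Constants depend only on $d_0$. Translate so that $y=0$, and replace $Q$ by $Q-\hat y$. This changes all errors by at most $\eta=r^3$. Every $q\in Q$ with $|q|\le2r$ then has the form $u+f(u)+O(r^3)$ with $|u|\le3r$. So it lies within $O(Lr^2)$ of $H$.

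*Dimension.* Start with $V=\{0\}$. While some $q\in Q$ has $|q|\le r$ and $\operatorname{dist}(q,V)>r/2$, add $q$ to the span $V$.

If $\dim V<d$, choose a unit vector $e\in H$ orthogonal to $V$. A point of $Q$ near $0.9re+f(0.9re)$ qualifies, so the process continues.

After $d$ steps, the chosen vectors divided by $r$ have norm at most $1$ and Gram–Schmidt lengths above $1/2$. They lie within $O(Lr)$ of $H$. Hence the orthogonal projections satisfy $\|\Pi_V-\Pi_H\|=O(Lr)$. Every $q\in Q$ with $|q|\le r$ is now within $O(Lr^2)<r/2$ of $V$, so the process stops with $\dim V=d$.

*Curvature.* For a unit vector $e\in V$, let $e'\in H$ solve $\Pi_Ve'=e$. Then $|e'-e|=O(Lr)$. Let $q_\pm$ minimize $|\Pi_Vq\mp re|$ over $q\in Q$ with $|q|\le2r$.

For $|u|\le3r$ we have $\Pi_Vf(u)=(\Pi_V-\Pi_H)f(u)=O(L^2r^3)$. Comparison with the point $\pm re'+f(\pm re')$ shows that each minimum is $O(L^2r^3)$. Writing $q_\pm=u_\pm+f(u_\pm)+O(r^3)$, we get $u_\pm=\pm re'+O(L^2r^3)$. Therefore

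$$\frac{q_++q_-}{r^2}=D^2f(0)[e',e']+O(L^2r).$$

Apply this to an orthonormal basis $e_a$ of $V$ and to the vectors $(e_a+e_b)/\sqrt2$, and polarize. The $e'_a$ are within $O(Lr)$ of an orthonormal basis of $H$, so we obtain $\mathrm{II}_{ab}$ with error $O(L^2r)$. Equation (II.1) then gives $S(y)$ with error $O(L^3r)\le\epsilon$. ∎

## Appendix B: Parameters and a bounded set of recurrences

In Appendices B–E, $c$ and $C$ denote positive constants depending only on $\gamma$. Logarithms are natural unless a base is shown, and $\|a\|$ is the distance from $a$ to $\mathbb Z$. Let $\lambda$ be the power of two in $[\delta^{1/16},2\delta^{1/16})$, and set

$$s=\lceil C_1L^8\sigma^4\eta^{-4}\log N\rceil,\qquad \kappa=2\sqrt{\log N/s},$$

$$T_1=\lceil N\delta^{1/2}\rceil,\qquad n_U=\lceil24\nu^2\eta^{-2}\log N\rceil,\qquad \ell_*=\lceil51/\gamma\rceil .$$

We choose $C_1=C_1(\gamma)$ large and then $C_0$ large. The hypothesis $N\ge W^{C_0}$ makes each fixed power of $W$ that occurs below smaller than $\lambda^{-1/10}$. It also gives $\log(1/\lambda)\ge(\gamma/17)\log N$. We use these facts without further comment.

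**Lemma B.1.** *There are $\rho\in[\delta^{1/2},\delta^{1/4}]$ and a nonempty set $G\subset\{1,\dots,T\}$ with $|G|\le C$ and $D(g)\le4\rho$ for all $g\in G$, such that the following holds. Whenever $\operatorname{dist}(z_j,z)\le R$, some sum $w$ of at most $R/\rho$ elements of $G$, with repetition, satisfies $\operatorname{dist}(z_{j+w},z)\le3\rho$.*

*Proof.* An isometry of a compact space is onto. So by (A2), any $T$ consecutive states are $\delta$-dense.

Fix a translation-invariant mean on $\mathbb Z$, and let $\beta(a)$ be the mean of the set $\{t:D(t)\le a\}$. Then $\beta(\delta)\ge1/T$. Put $\rho_k=9^k\delta^{1/2}$ and $k_0=\lfloor\log_9\delta^{-1/4}\rfloor\ge(\gamma/5)\log_9N$. The product of the ratios $\beta(9\rho_k/2)/\beta(\rho_k/2)$ over $0\le k<k_0$ telescopes and is at most $N$. Choose $\rho=\rho_k$ whose ratio is at most $N^{1/k_0}\le9^{5/\gamma}$.

Let $G$ be a maximal subset of $\{1\le t\le T:D(t)\le4\rho\}$ with $D(g-g')>\rho$ for distinct $g,g'$. It is nonempty by coverage. The sets $\{t:D(t-g)\le\rho/2\}$ are disjoint and lie in $\{t:D(t)\le9\rho/2\}$. Hence $|G|\le9^{5/\gamma}$.

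Suppose $\operatorname{dist}(z_j,z)>3\rho$. Let $z'$ lie at distance $3\rho$ from $z_j$ on a shortest path to $z$. Some $t\in[1,T]$ has $\operatorname{dist}(z_{j+t},z')\le\delta\le\rho$, so $D(t)\le4\rho$. By maximality, $D(t-g)\le\rho$ for some $g\in G$. Thus $\operatorname{dist}(z_{j+g},z)\le\operatorname{dist}(z_j,z)-\rho$. Iterating proves the lemma. ∎

The set $G$ and the number $\rho$ appear only in the analysis. Note that $\rho\le\lambda^4$.

## Appendix C: Fourier samples of the kernel matrix

For a sequence $(a_j)$ write $\tilde a(\theta)=N^{-1}\sum_{j=0}^{N-1}a_je^{-2\pi\mathrm ij\theta}$. Let $\varphi(\omega)=\mathbb Ee^{\mathrm i\omega\cdot\xi}$, and split

$$e^{\mathrm i\omega\cdot x_j}=a_j+b_j,\qquad a_j=\varphi(\omega)e^{\mathrm i\omega\cdot y_j}.$$

Given the noise, the samples are independent with law $p(\theta)=\mathbb E_\omega|\tilde a+\tilde b|^2$. Put $p_0=\mathbb E_\omega|\tilde a|^2$, $p_1=\mathbb E_\omega|\tilde b|^2$ and $\bar p=\sum_\theta p_0(\theta)$. Pointwise,

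$$p\le2p_0+2p_1,\qquad p_0\le2p+2p_1.\tag{C.1}$$

Let $\oplus$ denote addition modulo $N$. By Parseval's identity,

$$\mathcal E(t):=\sum_\theta p_0(\theta)(1-\cos2\pi t\theta)=\frac1N\sum_j\mathbb E_\omega\Big[|\varphi(\omega)|^2\big(1-\cos\omega\cdot(y_{j\oplus t}-y_j)\big)\Big].$$

**Lemma C.1.** *For $|t|\le N/2$,*

$$\frac{\min\{1,D(t)^2\}}{8L^2\sigma^2}\le\mathcal E(t)\le L^2D(t)^2+\frac{2|t|}N .$$

*Proof.* For the upper bound, use $1-\cos x\le x^2/2$ on the terms that do not wrap around, and bound the other $|t|$ terms by $2$.

For the lower bound, fix $\Delta\in\mathbb R^m$. Put $h=1-\cos\omega\cdot\Delta$ and $\mu=\min\{1,|\Delta|^2/\sigma^2\}$. Then

$$\mathbb Eh=1-e^{-|\Delta|^2/2\sigma^2}\ge0.39\mu,\qquad(\mathbb Eh^2)^{1/2}\le2\mu .$$

Also $0\le1-|\varphi(\omega)|^2\le\mathbb E_\xi(\omega\cdot\xi)^2$, and the right side has $L^2$ norm at most $\sqrt3\nu^2/\sigma^2=\sqrt3/25$. Cauchy–Schwarz gives

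$$\mathbb E[|\varphi|^2h]\ge(0.39-2\sqrt3/25)\mu\ge\mu/4 .$$

Sum over the at least $N/2$ terms that do not wrap around, and apply (A3). ∎

With our choice of $s$, this gives

$$|t|\le N/2\ \text{ and }\ \mathcal E(t)\le9\kappa\quad\Longrightarrow\quad D(t)\le\eta/(4L).\tag{C.2}$$

**Lemma C.2.** *With probability $1-O(1/N)$ over the noise, all of the following hold.*

*(i) $p_1(\theta)\le C\log N/N$ for all $\theta$.*

*(ii) $\big|\sum_\theta p(\theta)\cos2\pi t\theta-(\bar p-\mathcal E(t))\big|\le N^{-1/3}$ for $0<|t|\le N/2$.*

*(iii) The average of $\xi_j$ over any arithmetic progression of $n_U$ distinct indices has norm at most $\eta/2$.*

*Proof.* (i) For fixed $\omega$ and $\theta$, the variable $\tilde b(\theta)$ is an average of $N$ independent centered terms of modulus at most $2$. Hoeffding's inequality gives $\mathbb E_\xi(N|\tilde b|^2)^k\le(Ck)^k$. By Jensen's inequality the same bound holds for $Np_1(\theta)$. Take $k=\lceil2\log N\rceil$, and apply Markov's inequality and a union bound.

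(ii) The sum equals $N^{-1}\sum_jK_{j,j\oplus t}$. Its mean over the noise is $\bar p-\mathcal E(t)$, because $j\oplus t\ne j$. Changing one $\xi_j$ changes it by at most $2/N$. Apply McDiarmid's inequality and a union bound.

(iii) By the vector Hoeffding inequality [24], each of the at most $N^2$ progressions fails with probability at most $2\exp(-n_U\eta^2/8\nu^2)\le2N^{-3}$. ∎

From now on, fix noise for which Lemma C.2 holds. Call $\theta$ *good* if $\|g\theta\|\le s\rho$ for every $g\in G$, and *bad* otherwise.

Lemma C.1 gives $\mathcal E(g)\le18L^2\rho^2$ for $g\in G$. Since $1-\cos2\pi x\ge8\|x\|^2$, Markov's inequality yields

$$p_0(\text{bad})\le CL^2/s^2.\tag{C.3}$$

For $t\ne0$ and uniform $\theta$, the value $t\theta\bmod1$ is uniform on the multiples of $\gcd(t,N)/N$. Hence

$$\Pr_{\theta\text{ uniform}}\big[\|t\theta\|\le x\big]\le2x+|t|/N.\tag{C.4}$$

So at most a fraction $\lambda$ of all frequencies are good, and $p_1(\text{good})\le C\lambda\log N$.

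**Lemma C.3.** *With probability $1-O(1/N)$ over the samples $\theta_1,\dots,\theta_s$, the following hold for all $|t|\le N/2$.*

*(i) If $\sum_{k:\,\theta_k\text{ good}}\|t\theta_k\|^2\le1$, then $\mathcal E(t)\le5\kappa$.*

*(ii) If $t\ne0$, then $\hat c(t):=s^{-1}\sum_k\cos2\pi t\theta_k$ is within $2\kappa$ of $\bar p-\mathcal E(t)$.*

*Proof.* By Hoeffding's inequality and a union bound, the empirical means of $\cos2\pi t\theta$ and of $\mathbf 1_{\rm good}(\theta)(1-\cos2\pi t\theta)$ are all within $\kappa$ of their expectations. With Lemma C.2(ii), this proves (ii).

In (i), the second empirical mean is at most $2\pi^2/s\le\kappa$, so its expectation is at most $2\kappa$. By (C.1) and (C.3),

$$\mathcal E(t)\le4\kappa+4p_1(\text{good})+2p_0(\text{bad})\le5\kappa .\qquad∎$$

## Appendix D: Lattice reduction with corrupted samples

After samples $\theta'_1,\dots,\theta'_k$ have been accepted, we hold a lattice $\Lambda$ of vectors of the form

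$$v=\big(t/T_1,\ t\theta'_1-l_1,\ \dots,\ t\theta'_k-l_k\big),\qquad t,l_1,\dots,l_k\in\mathbb Z .$$

We write $t(v)=t$. Initially $\Lambda=T_1^{-1}\mathbb Z$.

For a further frequency $\theta$, form

$$\Lambda'=\{(v,\ t(v)\theta-l):v\in\Lambda,\ l\in\mathbb Z\}.$$

Compute an LLL-reduced basis $b_1,b_2,\dots$ of $\Lambda'$, with Gram–Schmidt vectors $b_a^*$. This takes polynomial time and guarantees $|b_a|\le2^{(a'-1)/2}|b^*_{a'}|$ for $a\le a'$ [25]. Let $\ell'$ be the last index with $|b^*_{\ell'}|\le\lambda^3$. Define $\Lambda[\theta]$ as the lattice generated by $b_1,\dots,b_{\ell'}$, or as $\{0\}$ if there is no such index.

A vector whose last nonzero coefficient has index $a$ has length at least $|b_a^*|$. Therefore

$$\Lambda[\theta]\text{ contains every vector of }\Lambda'\text{ of length at most }\lambda^3.\tag{D.1}$$

Call a lattice *short* if it has rank $1\le\ell\le\ell_*$ and its stored basis has vectors of length at most $\lambda^2$. The initial lattice is short. For short $\Lambda$, put $h(\Lambda)=\lambda^\ell/\det\Lambda$. Call $\theta$ *disruptive* for $\Lambda$ if

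$$\Lambda[\theta]=\{0\}\quad\text{or}\quad h(\Lambda[\theta])<\lambda^{1/2}h(\Lambda).$$

This can be tested exactly, since $h^2$ is rational.

**Lemma D.1.** *Let $\Lambda$ be short.*

*(a) For every $\theta$, the lattice $\Lambda[\theta]$ is short or zero.*

*(b) At most a fraction $C\lambda^{1/2}$ of all frequencies are not disruptive for $\Lambda$.*

*(c) A sequence of updates that never reaches $\{0\}$ contains at most $\ell_*$ disruptive ones.*

*Proof.* Let $\mathsf n(\Lambda)$ count the lattice vectors of length at most $\lambda$. Two such vectors with the same $t$ differ by an integer vector of length below $1$, so they coincide. Since $|t|\le\lambda T_1$, every lattice under consideration has $1\le\mathsf n\le N$.

(a) Suppose $\Lambda[\theta]\neq\{0\}$. It has rank $\ell'\le\ell_*+1$, and its basis vectors have length at most $2^{\ell_*/2}\lambda^3\le\lambda^2$. Combinations with integer coefficients in $[0,1/(\lambda\ell')]$ have length at most $\lambda$. Hence

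$$N\ge\mathsf n(\Lambda[\theta])\ge(\lambda\ell')^{-\ell'}\ge\lambda^{-\ell'/2},$$

which gives $\ell'\le34/\gamma\le\ell_*$.

For (b) and (c) we need two observations. First, a fundamental parallelepiped of a short lattice has diameter at most $\ell_*\lambda^2\le\lambda/2$. Comparing volumes gives

$$c\,h(\Lambda)\le\mathsf n(\Lambda)\le C\,h(\Lambda).\tag{D.2}$$

Second, dropping the last coordinate is injective on vectors of length at most $\lambda$. Thus

$$\mathsf n(\Lambda[\theta])\le\#\{v\in\Lambda:|v|\le\lambda,\ \|t(v)\theta\|\le\lambda\}\le\mathsf n(\Lambda).\tag{D.3}$$

(b) The multiples of one basis vector show that $\mathsf n(\Lambda)\ge1/\lambda$. By (D.3) and (C.4), the average of $\mathsf n(\Lambda[\theta])$ over uniform $\theta$ is at most

$$1+3\lambda\,\mathsf n(\Lambda)\le4\lambda\,\mathsf n(\Lambda).$$

If $\theta$ is not disruptive, (D.2) gives $\mathsf n(\Lambda[\theta])\ge c\lambda^{1/2}\mathsf n(\Lambda)$. Apply Markov's inequality.

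(c) By (D.3), $\mathsf n$ never increases. By (D.2), a disruptive update with nonzero result multiplies it by at most $C\lambda^{1/2}\le\lambda^{1/3}$. So there are at most $3\log N/\log(1/\lambda)\le\ell_*$ such updates. ∎

**The branches.** For each $J\subset\{1,\dots,s\}$ with $|J|\le\ell_*$, start from the initial lattice and process $\theta_1,\dots,\theta_s$ in order. Replace $\Lambda$ by $\Lambda[\theta_k]$ if $\theta_k$ is not disruptive or if $k\in J$. Otherwise skip $\theta_k$. Discard the branch if its lattice becomes zero.

**Lemma D.2.** *With probability at least $0.95$, some branch accepts exactly the good samples. Its final lattice $\Lambda_*$ contains, for each $g\in G$, a vector $v_g$ with $t(v_g)=g$ and $|v_g|\le s^2\rho$.*

*Proof.* Consider the ideal run, which accepts exactly the good samples. At each stage, let $v_g$ be the vector with $t=g$ in which every $l_k$ is the nearest integer to $g\theta'_k$. Its first coordinate is at most $T/T_1\le\rho$, and the others have modulus at most $s\rho$. So $|v_g|\le s^2\rho\le\lambda^3$.

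By (D.1) and induction, $v_g$ belongs to the current lattice at every stage. In particular, that lattice is never zero.

Let $J$ index the good samples that are disruptive during the ideal run. Lemma D.1(c) gives $|J|\le\ell_*$. Branch $J$ agrees with the ideal run unless some bad sample is not disruptive at its turn.

The ideal lattice before step $k$ is independent of $\theta_k$. By (C.1), (C.3), Lemma C.2(i) and Lemma D.1(b), the probability that $\theta_k$ is bad and not disruptive is at most

$$CL^2/s^2+C\lambda^{1/2}\log N .$$

The sum over $k\le s$ is below $0.05$. ∎

## Appendix E: Proofs of the main theorems and complexity analysis

**Proof of Theorem III.1.** Assume the events of Lemmas C.2, C.3 and D.2. Together they have probability at least $0.9$.

*Neighbor shifts.* For each surviving lattice, of rank $\ell$, take a rectangular grid through the origin in its real span. Let the axes follow the Gram–Schmidt vectors, with spacings between $1/(2\ell)$ and $1/\ell$. Keep the grid points of norm at most $Rs^2+1/2$. Round each to a lattice vector by rounding its coefficients in the short basis, which moves it by at most $\ell\lambda^2\le1/2$.

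Every lattice vector of length at most $Rs^2$ is then within distance $1$ of a rounded point. Let $\mathcal S$ consist of the values $t(v)$ of all rounded points from all branches. It contains $0$, and its elements satisfy $|t|\le(Rs^2+1)T_1\le N^{1-\gamma/4}/2$.

Let $\operatorname{dist}(z_i,z)\le R$, and let $w$ be the sum given by Lemma B.1. The corresponding sum $v_w$ of vectors $v_g$ lies in $\Lambda_*$. It has $t(v_w)=w$ and

$$|v_w|\le(R/\rho)\,s^2\rho=Rs^2 .$$

Choose a rounded point $v\in\Lambda_*$ with $|v-v_w|\le1$, and put $e=t(v)-w$. Then $|e|\le T_1$ and $\sum_{\theta_k\text{ good}}\|e\theta_k\|^2\le1$. Lemma C.3(i) and (C.2) give $D(e)\le\eta/(4L)$. Thus

$$|y_{i+t(v)}-F(z)|\le L\big(D(e)+3\rho\big)\le\eta ,$$

which proves (b).

*Denoising shifts.* For each surviving lattice, with first basis vector $b_1$, form

$$U_\Lambda=\{k\,t(b_1):1\le k\le n_U\}.$$

We have $t(b_1)\ne0$ because $0<|b_1|<1$. Also $|kb_1|\le n_U\lambda^2\le1$, so the elements of $U_\Lambda$ have size at most $T_1$. Let $U$ be a set $U_\Lambda$ that maximizes the score $\min_{u\in U_\Lambda}\hat c(u)$.

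For $\Lambda_*$, Lemma C.3(i) gives $\mathcal E(u)\le5\kappa$ on $U_{\Lambda_*}$. By Lemma C.3(ii), its score is at least $\bar p-7\kappa$. Applying Lemma C.3(ii) to the maximizer gives $\mathcal E(u)\le9\kappa$ for all $u\in U$.

By (C.2), $|y_{j+u}-y_j|\le\eta/4$ for all $j$ and all $u\in U$. For interior $i$ and $t\in\mathcal S$, the indices $i+t+u$ lie in the record and form an arithmetic progression. Lemma C.2(iii) covers all progressions, so it applies although $U$ depends on the noise. This proves (a).

*Cost.* Step 1 uses $2s$ queries and $s\,(m+\mathrm{polylog}\,N)$ operations. There are at most $(s+1)^{\ell_*}$ branches. Each performs $s$ lattice reductions on vectors in $(NT_1)^{-1}\mathbb Z^{k}$, with $k\le s+1$ and bounded entries. Each contributes at most $(CRs^2)^{\ell_*}$ shifts. Since $s,n_U\le W^{O(1)}$, the total time is $mW^{O(1/\gamma)}$. ∎

**Proof of Theorem III.2.** We first show that $d\le1/\gamma$ at a regular index. Otherwise put $k=\lfloor1/\gamma\rfloor+1\le d$. The local graph contains $(c/(L^2\delta))^k>T$ points at mutual distance at least $3L\delta$. But by (A2), $M$ is covered by $T$ balls of radius $L\delta$, a contradiction.

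Now apply Theorem III.1 with $R=L$ and with $\eta$ from Lemma II.1, taking $d_0=1/\gamma$. By regularity, $\hat y_i$ and $Q=\{\hat y_{i+t}:t\in\mathcal S\}$ satisfy the hypotheses of that lemma. Computing them takes $|\mathcal S||U|$ classical queries. ∎

## Appendix F: Lower bounds

**The records.** Put $n=\lceil2/\delta\rceil$ and $P_0=\lfloor T/16n^2\rfloor=\Theta(N^{1-3\gamma})$. Choose a uniformly random prime $P\in[P_0,2P_0]$. Let $u_j=(j-N/2)/n$. There are three types of record.

- Type 1 has $Z=\mathbb R/4P\mathbb Z$ and $z_j=u_j$. For this type set $b=0$.
- Types 2 and 3 have the flat torus $Z=\mathbb R/4P\mathbb Z\times\mathbb R/\mathbb Z$ and $z_j=(u_j,bu_j)$, where $b=1/(8nP_0)$.

One lap in $u$ takes $4Pn$ steps. In types 2 and 3 it advances the second coordinate by an amount in $[1/(2n),1/n]$. So $2n$ laps, which take at most $T$ steps, are $\delta$-dense. This gives (A2).

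For each $a\in\mathbb Z/4P\mathbb Z$, draw independent uniform labels $\zeta_a\in\{\pm k^{-1/2}\}^k$ and $h_a\in\mathbb R/\mathbb Z$, where $k=O(\log N)$. With probability $1-1/N$, the vectors $\zeta_a$ have pairwise inner products of modulus at most $1/10$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. For $u=a+\tau$ with $\tau\in[0,1]$, define

$$\Gamma(u)=\Big(\tfrac2\pi e^{\mathrm i\pi u/2},\ (1-\chi(\tau))\zeta_a+\chi(\tau)\zeta_{a+1}\Big),$$

$$\Theta(u)=h_a-b\tau+\chi(\tau)\{h_{a+1}-h_a+b\}\in\mathbb R/\mathbb Z,$$

where braces denote the fractional part. Both maps are smooth. With $\mathsf e(x)=e^{2\pi\mathrm ix}/2\pi$, let

$$F_1=(\Gamma(u),\mathsf e(\Theta(u)),0),\qquad F_2=(\Gamma(u),\mathsf e(v+\Theta(u)),0).$$

The map $F_3$ equals $F_2$ except that its last coordinate is $uv'\chi_0(u)\chi_0(v')$. Here $v'=v-bu$, computed in local coordinates at the origin, and $\chi_0$ is a smooth cutoff supported in $(-1/4,1/4)$ and equal to $1$ near $0$.

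The derivatives of these maps up to order three are bounded by absolute constants. If $u,u'$ are at distance at most $2$, the first component of $\Gamma$ separates them by at least $2/\pi$ times that distance. Otherwise their unit intervals share no endpoint, and the second components are at squared distance at least $2(0.45)-0.2=0.7$. The component $\mathsf e(v+\Theta(u))$ then controls $v$. Thus

$$\min\{1,\operatorname{dist}(z,z')\}\le C|F(z)-F(z')|.\tag{F.1}$$

This gives (A3). With the derivative bounds and the inverse function theorem, it shows that every index is regular, for an absolute constant $L$.

Near the origin, $\Gamma$ has unit speed and $\Theta(u)=h_0-bu$. In the coordinates $(u,v')$, type 2 is flat, and type 3 is isometric to the saddle with height $uv'$. So at $i=N/2$:

| Type | Dimension | Scalar curvature |
|---|---|---|
| 1 | 1 | 0 |
| 2 | 2 | 0 |
| 3 | 2 | −2 |

**Proof of Theorem IV.1.** We use a collision argument, as in lower bounds for order finding [26]. For $a\in\mathbb Z$, put $\psi_a=h_a+ba\in\mathbb R/\mathbb Z$. At $u_j=a+\tau$, the argument of $\mathsf e$ in every type is

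$$\psi_a+\chi(\tau)\{\psi_{a+1}-\psi_a\}.$$

Hence $x_j$ is a fixed function of $j$ and the labels $(\zeta_a,\psi_a)$ and $(\zeta_{a+1},\psi_{a+1})$. This function is the same for all types and all $P$. The only exception is the last coordinate of type 3. It vanishes unless $a$ or $a+1$ is a nonzero multiple of $4P$, since $v'=0$ on the pass through $u=0$.

Define an ideal record with independent uniform labels for every integer $a$ and with last coordinate zero. An algorithm making $q$ queries to points or distances touches at most $4q$ integers. Add $0$ to this set.

Labels of integers that are distinct modulo $4P$ are independent and uniform. So for each type and each $P$, the real and ideal runs can be coupled to agree until two distinct touched integers are congruent modulo $4P$.

The ideal run is independent of $P$. Each difference of touched integers has size at most $N<P_0^2$, because $\gamma<1/6$. It therefore has at most one prime factor in $[P_0,2P_0]$. This interval contains $\Omega(P_0/\log N)$ primes. The coupling thus fails with probability $O(q^2\log N/P_0)$.

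Distinguishing type 1 from type 2, or type 2 from type 3, therefore requires $q=\Omega(\sqrt{P_0/\log N})$. ∎

**Proof of Theorem IV.2.** We use Ambainis's adversary bound [27]. Suppose a relation joins inputs that require different answers, and each input is related to $\mu$ others. Let $l_{x,a}$ count the inputs related to $x$ that differ from it at position $a$. If $l_{x,a}l_{x',a}\le l$ whenever related inputs $x,x'$ differ at $a$, then $\Omega(\mu/\sqrt l)$ queries are necessary.

Fix $P$ and labels for which (F.1) holds. Types 2 and 3 differ only at times $j\ne i$ with $u_j$ within $1/4$ of $4P\mathbb Z$. Let $A$ be the set of these times, so $|A|=O(N/P)$. Divide the storage positions other than $i$ into $\mu+1=\Omega(P)$ blocks of size $|A|$ and a remainder. Consider all arrangements of the time-stamped points in which $A$ fills one block.

Relate an arrangement of type 2 to an arrangement of type 3 if their orders differ by exchanging the block containing $A$ with another block. Each input is related to $\mu$ others.

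A position at which two related inputs differ lies outside the $A$-block of one of them. For that input, exactly one related input differs there. So we may take $l=\mu$, and the bound is $\Omega(\sqrt P)$. A distance query can be simulated with four point queries. ∎

## Appendix G: Explicit records

We prove Theorem IV.3. The quantum upper bound is Theorem III.2, with each query replaced by the circuit.

Given $(\mathfrak n,\mathfrak p)$, choose a random unit $g$ modulo $\mathfrak n$, and let $P'=\operatorname{lcm}(4,\operatorname{ord}g)\le4\mathfrak n$. Take an explicit code of length $O(\log\mathfrak n)$ whose normalized $\pm1$ codewords have pairwise inner products of modulus at most $1/10$ [28]. Let $\zeta_a$ encode the pair $(g^a\bmod\mathfrak n,\ a\bmod4)$. These labels have period $P'$ and are distinct within a period.

Define $\Gamma$ as in Appendix F. Let $N=\Theta(\mathfrak n^2)$ be a power of two, and put

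$$u_j=(j-N/2)/\mathfrak p,\qquad x_j=\big(\Gamma(u_j),\ \mathsf e(u_j/\mathfrak p)\big).$$

A circuit of size $\mathrm{polylog}\,\mathfrak n$ computes $x_j$ to the required precision, without knowledge of $P'$.

If $\mathfrak p\mid P'$, this is a record with $Z=\mathbb R/P'\mathbb Z$, and its dimension is one. If $\mathfrak p\nmid P'$, take $Z=\mathbb R/P'\mathbb Z\times\mathbb R/\mathbb Z$ and $F(u,v)=(\Gamma(u),\mathsf e(v))$, of dimension two. In this case, successive laps shift $v$ through all multiples of $1/\mathfrak p$.

In both cases the first $4\mathfrak n\mathfrak p^2$ states are $(2/\mathfrak p)$-dense. For $\gamma=\alpha/3$ and large $\mathfrak n$, we have $4\mathfrak n\mathfrak p^2\le T$ and $2/\mathfrak p\le\delta$, so (A2) holds. The proof of (F.1) gives (A3) and regularity.

If $\mathfrak p\mid\phi(\mathfrak n)$, then $\mathfrak p\mid P'$ with probability at least $1-1/\mathfrak p$. Otherwise $\mathfrak p\nmid P'$. A classical polynomial-time algorithm for the dimension would therefore break the Phi-hiding assumption. ∎
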